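# Boolean Explanations Can Be Preserved with a Dimension-Free Euclidean Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The known reduction from explaining Boolean circuits to explaining ReLU networks preserves the distortion of every feature set at every binary input, up to an error $\gamma$. In dimension $d$ it produces networks with Lipschitz constant of order at least $d/\gamma$. We determine how far this can be lowered. For uniform noise, squared distortion and $\gamma\le 1/32$, the best $\ell_q$ Lipschitz constant in the worst case over Boolean functions is $\Theta(\max\{1,d^{1/2-1/q}\}/\gamma)$. Thus the dimension disappears in the Euclidean norm, while the maximum norm costs $\sqrt d$. The upper bound is attained by networks of polynomial size that can be built in randomised polynomial time. The lower bound holds for all functions, however they are computed. Finally, we show that the best constant for an individual Boolean function is governed by the sharpness of its thresholds, up to a logarithmic factor and a constant factor in $\gamma$.

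## 1. Introduction

A set of input features explains a classifier decision if the output barely moves when all other features are replaced by noise. Macdonald et al. (2020) formulated this as a rate-distortion problem and proved that it is NP-hard to approximate for ReLU networks. Their proof rests on a transfer lemma. Every Boolean circuit extends to a network on $[0,1]^d$ that has nearly the same distortions at all binary inputs. They also appeal to this lemma to motivate benchmarks with known relevant sets.

The transfer begins by rounding each input component with a slope proportional to $d$. The resulting networks are therefore very sensitive to perturbations. The authors leave open what happens under further restrictions on the network, and robustness is a natural one to consider. We ask whether the steepness is needed.

> *Q1:* Can a network whose Lipschitz constant does not grow with the dimension have nearly the same explanations as an arbitrary Boolean circuit?

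One can also ask about each function separately.

> *Q2:* What is the smallest Lipschitz constant compatible with the explanations of a given Boolean function?

The answer to *Q1* depends on the norm.

> At binary inputs and for a fixed small error, the answer is yes for $\ell_q$ with $q\le2$ and no for every $q>2$.

We obtain the optimal dependence on the dimension and the error for all $q$. For *Q2* we show that, up to a logarithmic factor and a constant factor in the error, the only obstruction is a sharp threshold, meaning a small change of the input biases that changes the acceptance probability substantially.

To our knowledge, the transfer lemma of Macdonald et al. (2020) is the best previous bound for this problem. Later hardness results concern other variants of probabilistic explanations (Bassan et al., 2026; Koriche et al., 2026). Lipschitz networks that match the *values* of Boolean functions were studied by Zhang et al. (2022). Matching distortions is more demanding, since it constrains the network on all $3^d$ faces of the cube. The multilinear extension has the correct mean on every face, but its Euclidean Lipschitz constant can be $\sqrt d$ (see Mikulincer & Reichman, 2022, for the upper bound), and it does not preserve squared distortions.

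We use several familiar ideas. Averaging over noise gives Euclidean Lipschitz bounds in randomised smoothing (Cohen et al., 2019; Salman et al., 2019). Rounding probabilities that vanish quadratically at the boundary appear in the work of Kindler et al. (2008). Comparing a signal with a uniform random level is known as dithering (Roberts, 1962). Our network is deterministic once built, so it has to extract this level from its own input, on every face at once and in a Lipschitz manner.

**Notation** We write $[d]=\{1,\dots,d\}$ and $\varphi(t)=\min\{1,\max\{0,t\}\}$. The norms $\|\cdot\|_q$, $q\in[1,\infty]$, are not normalised. A *face* $F$ of $[0,1]^d$ is obtained by fixing some components to values in $\{0,1\}$ and leaving the others *free*. Vertices and the cube itself count as faces. We denote expectation and probability under the uniform distribution on $F$ by $\mathbb E_F$ and $\mathbb P_F$. For $\Psi\colon\{0,1\}^d\to\{0,1\}$, we let $\mu_F$ be the mean of $\Psi$ over the vertices of $F$. The multilinear extension $\mu(\mathbf t)$ is the mean of $\Psi$ on independent bits with means $t_1,\dots,t_d$.

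## 2. From Interpolation to Faithful Interpolation

Let $\Phi\colon[0,1]^d\to[0,1]$ *interpolate* $\Psi$, that is, agree with it on $\{0,1\}^d$. For $\mathbf x\in\{0,1\}^d$ and $S\subseteq[d]$, let $F$ be the face on which $\mathbf y_S=\mathbf x_S$. The continuous and binary distortions of $S$ are

$$D^c_{\Phi,\mathbf x}(S)=\tfrac12\,\mathbb E_F\big[(\Phi-\Psi(\mathbf x))^2\big],\qquad D^b_{\Psi,\mathbf x}(S)=\tfrac12\,|\mu_F-\Psi(\mathbf x)|.$$

The rate-distortion functions $R^c(\epsilon)$ and $R^b(\epsilon)$ give the smallest size of a set whose respective distortion is at most $\epsilon$.

**Definition 2.1.** An interpolation $\Phi$ of $\Psi$ is *$\gamma$-faithful* if

$$|D^c_{\Phi,\mathbf x}(S)-D^b_{\Psi,\mathbf x}(S)|\le\gamma\qquad\text{for all }\mathbf x\in\{0,1\}^d,\ S\subseteq[d].$$

We write $L_q(\Psi,\gamma)$ for the infimum of the $\ell_q$ Lipschitz constants of all $\gamma$-faithful interpolations of $\Psi$.

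Lemma 4.4 of Macdonald et al. (2020) achieves faithfulness by rounding each component over an interval of length $2\gamma/d$. For non-constant $\Psi$, this gives a Lipschitz constant of at least $d/(2\gamma)$.

The factor $d$ cannot be avoided while staying close to the rounded classifier. Suppose that $d\ge2$ and that $\Phi$ is within $1/4$ of the parity of the rounded input on 90% of the cube. Reflect the component closest to $1/2$ about $1/2$. This map preserves volume and flips the parity. With probability at least $1-e^{-2}$ it moves the point by at most $2/d$. Since $0.2+e^{-2}<1$, some two points at distance at most $2/d$ have values differing by at least $1/2$. The Lipschitz constant is thus at least $d/4$ in every $\ell_q$ norm.

Faithfulness only constrains distributions on faces, however, and this leaves much more room.

**Theorem 2.2.** *Let $d\ge1$, $q\in[1,\infty]$, $0<\gamma\le1/32$ and $\beta=\max\{1,d^{1/2-1/q}\}$. Then*

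$$\frac{\beta}{2048\,\gamma}\ \le\ \max_{\Psi\colon\{0,1\}^d\to\{0,1\}}L_q(\Psi,\gamma)\ \le\ \frac{100\,\beta}{\gamma}.$$

The upper bound is proved in Section 3 and the lower bound in Section 4. We have not optimised the constants.

## 3. Robust Networks for Arbitrary Circuits

### 3.1. The Construction

We prove more than faithfulness. The whole output distribution can be preserved on every face.

**Theorem 3.1.** *There is a randomised algorithm that takes a Boolean circuit $\Psi$ with $d$ inputs and a rational $\gamma\in(0,1]$, and runs in time polynomial in its input length and $1/\gamma$. With probability at least $0.99$ it returns a ReLU network $\Phi\colon[0,1]^d\to[0,1]$ such that*

1. *$\Phi$ interpolates $\Psi$,*
2. *$\Phi$ is $(100/\gamma)$-Lipschitz in the Euclidean norm,*
3. *on every face $F$, the distribution of $\Phi$ is within total variation distance $\gamma$ of the Bernoulli distribution with mean $\mu_F$.*

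The function $t\mapsto\frac12(t-\Psi(\mathbf x))^2$ takes values in $[0,1/2]$ on $[0,1]$. Hence the third property implies that $\Phi$ is $(\gamma/2)$-faithful. Since $\|\cdot\|_2\le\beta\|\cdot\|_q$, the upper bound of Theorem 2.2 follows (for irrational $\gamma$, use a rational value between $\gamma$ and $2\gamma$).

The proof has three steps. We first construct a Lipschitz function with the correct mean on every face. It is an average of exponentially many values of $\Psi$, so we next replace it by a small network. Finally we turn correct means into correct distributions.

We call $p\colon[0,1]^d\to[0,1]$ *$\delta$-calibrated* if $|\mathbb E_F[p]-\mu_F|\le\delta$ for all faces $F$. Throughout, $h(t)=3t^2-2t^3$.

**Lemma 3.2.** *The function $p(\mathbf y)=\mu(h(y_1),\dots,h(y_d))$ is $0$-calibrated and satisfies $\|\nabla p\|_2\le\sqrt3$ on $[0,1]^d$.*

*Proof.* We have $h(0)=0$, $h(1)=1$ and $\int_0^1h=1/2$. Calibration follows because $\mu$ is multilinear and the components are independent on each face.

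Let $\mathbf z$ have independent bits with means $\mathbf t\in(0,1)^d$. The functions $(z_i-t_i)/\sqrt{t_i(1-t_i)}$ are orthonormal and have mean zero. Their inner products with $\Psi$ are $\sqrt{t_i(1-t_i)}\,\partial_i\mu(\mathbf t)$. Bessel's inequality gives

$$\sum_i t_i(1-t_i)\,(\partial_i\mu(\mathbf t))^2\le\operatorname{Var}\Psi(\mathbf z)\le\tfrac14,$$

and the bound extends to $[0,1]^d$ by continuity. Moreover,

$$h(t)(1-h(t))=t^2(1-t)^2(3+4t-4t^2)\ge3t^2(1-t)^2=\tfrac1{12}h'(t)^2.$$

The chain rule now yields $\|\nabla p\|_2^2\le12/4=3$. □

**Lemma 3.3.** *Given a circuit $\Psi$ and a rational $\delta\in(0,1)$, one can construct a ReLU network $\hat p\colon[0,1]^d\to[0,1]$ interpolating $\Psi$, in randomised time polynomial in the input length and $1/\delta$. With probability at least $0.99$ it is $\delta$-calibrated and $4$-Lipschitz in the Euclidean norm.*

The proof samples rounding thresholds and controls the gradient of the sample average on every cell of a fine grid. It is given in Supplement A.

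**Lemma 3.4.** *Let $0\le\delta\le1/4$ and $0<\eta\le1/4$. Let $p$ be $\delta$-calibrated and $\ell$-Lipschitz in the $\ell_q$ norm. Then $\Psi$ has an interpolation $\Phi\colon[0,1]^d\to[0,1]$ that is $(2\ell+2)/\eta$-Lipschitz in the $\ell_q$ norm and whose distribution on every face $F$ is within total variation distance $9\eta+\delta$ of $\operatorname{Bernoulli}(\mu_F)$. If $p$ is a ReLU network and $\eta$ is rational, then $\Phi$ is a ReLU network that can be built from $p$ in polynomial time.*

The idea is to compare $p$ with a uniform random level. The network does not know which face its input was drawn from, so it takes the level from the first component that lies in $(1/4,3/4)$. Such a component must be free. The earlier components are far from $1/2$ and can safely be rounded. On every face, at most two free components are inspected on average, which is why the error does not grow with $d$.

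*Proof.* Put $r(t)=\varphi(2t-\frac12)$ and $c_j(\mathbf y)=\frac14-|y_j-\frac12|$. For $i\in[d]$ define

$$\begin{aligned}
M_i&=\min\{c_i,-c_1,\dots,-c_{i-1}\},\qquad \omega_i=2y_i-\tfrac12,\\
p_i&=\tfrac12\sum_{b\in\{0,1\}}p\big(r(y_1),\dots,r(y_{i-1}),b,y_{i+1},\dots,y_d\big).
\end{aligned}$$

Further let $M_{d+1}=\min_j(-c_j)$, $\omega_{d+1}=\frac12$ and $p_{d+1}=p(r(y_1),\dots,r(y_d))$. We set

$$\Phi=\varphi\Big(\frac1\eta\,\max_{i\in[d+1]}\min\{M_i,\ p_i-\omega_i\}\Big).$$

The functions $M_i$, $\omega_i$ and $p_i$ have Lipschitz constants at most $1$, $2$ and $2\ell$. Minima and maxima preserve a common Lipschitz bound, so $\Phi$ is $(2\ell+2)/\eta$-Lipschitz. It uses $2d+1$ copies of $p$, together with affine maps, minima and maxima. This gives the claim about networks.

Fix a face $F$ and draw $\mathbf y$ uniformly from it. Almost surely no $c_j$ vanishes. Let $I$ be the first index with $c_I>0$, and let $I=d+1$ if there is none. Then $M_i<0$ for all $i\neq I$, so

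$$\Phi=\varphi\big(\min\{M_I,\ p_I-\omega_I\}/\eta\big).$$

We compare $\Phi$ with the bit $Z=\mathbb 1\{p_I>\omega_I\}$.

*The mean of $Z$.* Condition on $I=i\le d$. Then $i$ is free, and $\omega_i$ is uniform on $(0,1)$ and independent of $p_i$. The rounded free components before $i$ are independent fair bits. The components after $i$ keep their distribution. Therefore

$$\mathbb E[Z\mid I=i]=\mathbb E[p_i\mid I=i]$$

is the average of $\mathbb E_{F'}[p]$ over all faces $F'$ obtained from $F$ by fixing its free components in $[i]$. The numbers $\mu_{F'}$ average to $\mu_F$. By calibration, $\mathbb E[Z\mid I=i]$ is within $\delta$ of $\mu_F$.

Given $I=d+1$, the rounded input is a uniform vertex of $F$. At vertices we have $|p-\Psi|\le1/4$, so $Z$ equals the value of $\Psi$ there. Altogether, $|\mathbb E[Z]-\mu_F|\le\delta$.

*The event $\Phi\neq Z$.* This requires $0<p_I-\omega_I<\eta$ or $M_I<\eta$. Given $I=i\le d$, the first event has probability at most $\eta$. Given $I=d+1$ it is impossible.

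The second event requires an index $j\le\min\{I,d\}$ with $|c_j|<\eta$. Fixed components have $|c_j|=1/4\ge\eta$. If $j$ is the $k$-th free index, then $I\ge j$ has probability $2^{1-k}$, and independently $|c_j|<\eta$ has probability $4\eta$. Summing over $k$ gives at most $8\eta$.

Thus $\mathbb P_F[\Phi\neq Z]\le9\eta$, which proves the total variation bound. At a vertex we have $I=d+1$ and neither event occurs, so $\Phi=Z=\Psi$. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $\delta=\gamma/10$. Then apply Lemma 3.4 to $\hat p$ with $q=2$, $\ell=4$ and $\eta=\gamma/10$. □

The factor $1/\gamma$ enters only in the last step. If distortion is measured by the absolute difference, then at binary inputs it depends only on face means. In that case the function in Lemma 3.2 preserves all distortions *exactly*, with Euclidean Lipschitz constant at most $\sqrt3$.

### 3.2. Consequences for the Rate-Distortion Function

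Any $\gamma$-faithful interpolation satisfies

$$R^b(\epsilon+\gamma)\le R^c(\epsilon)\le R^b(\epsilon-\gamma)$$

at every binary input and for every $\epsilon\ge\gamma$. The same holds for the rate function of any relevance ordering. For the network in Theorem 3.1, Shapley values with a uniform baseline also differ from their Boolean counterparts by at most $2\gamma$, since they are averages of differences of face means.

Consequently, every Boolean example with a constant gap in these quantities has a counterpart in the same dimension with a bounded Euclidean Lipschitz constant. We illustrate this with the inapproximability theorem of Macdonald et al. (2020). The Boolean instances follow the approach of Wäldchen et al. (2021).

**Corollary 3.5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and let $\alpha\in(0,1]$. No randomised polynomial time algorithm approximates $R^c(1/4)$ within a factor $d^{1-\alpha}$, even for binary inputs and ReLU networks promised to be $400$-Lipschitz in the Euclidean norm.*

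*Proof.* Take a formula in $n\ge1$ variables. Replace each variable by the conjunction of its own block of $t=\lceil\log_2(4n)\rceil$ bits. Let $\Psi$ be the disjunction of the resulting formula with the conjunction of $P=\lceil(4nt)^{1/\alpha}\rceil$ further bits. Let $\mathbf x$ be the all-ones vector. Theorem 3.1 with $\gamma=1/4$ changes all distortions by at most $1/8$.

If the formula is satisfiable, fix the blocks of the true variables in a satisfying assignment. With probability at least $3/4$, all other blocks evaluate to false. Hence $D^b\le1/8$ and $R^c(1/4)\le nt$.

If it is unsatisfiable, any set missing three of the further bits has $D^b\ge7/16$. Hence $R^c(1/4)\ge P-2$. Since $d\le2P$, we have $d^{1-\alpha}nt\le P/2<P-2$. The approximation would therefore decide satisfiability. □

## 4. Sharp Thresholds Force Steep Networks

### 4.1. Individual Functions

Let $\sigma(a)=1/(1+e^{-a})$. For $\mathbf a\in\mathbb R^d$ put

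$$f(\mathbf a)=\mu(\sigma(a_1),\dots,\sigma(a_d)).$$

This is the acceptance probability of $\Psi$ when its inputs are independent with log-odds $\mathbf a$. We measure the *threshold sharpness* of $\Psi$ at tolerance $\delta$ by the least number $\lambda=\lambda_q(\Psi,\delta)\ge0$ such that

$$|f(\mathbf a)-f(\mathbf b)|\le\delta+\lambda\|\mathbf a-\mathbf b\|_q\qquad\text{for all }\mathbf a,\mathbf b\in\mathbb R^d.$$

It is finite because $f$ is Lipschitz. Although it depends only on the Boolean function, it answers *Q2*.

**Theorem 4.1.** *For every non-constant $\Psi$, every $q\in[1,\infty]$ and $0<\gamma\le1/4$,*

$$\frac{\max\{1,\lambda_q(\Psi,12\gamma)\}}{64\,\gamma}\ \le\ L_q(\Psi,\gamma)\ \le\ \frac{18}{\gamma}\Big(1+2\ln(2d/\gamma)\,\lambda_q(\Psi,\gamma/2)\Big).$$

For the lower bound, we move a random point so that at each time it is distributed as a mixture of uniform distributions on faces. Faithfulness then applies along the entire path. If the path crosses a threshold, the output must travel from near $0$ to near $1$, yet it can spend only a fraction $O(\gamma)$ of the time in between. The following lemma, proved in Supplement B, supplies the required estimates.

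**Lemma 4.2.** *Let $\Phi$ be a $\gamma$-faithful interpolation of $\Psi$ and put $G=\varphi(2\Phi-\frac12)$. Then on every face $F$,*

$$|\mathbb E_F[G]-\mu_F|\le6\gamma\qquad\text{and}\qquad\mathbb P_F\big[\tfrac14\le\Phi\le\tfrac34\big]\le32\gamma.$$

*Proof of Theorem 4.1.* Let $\Phi$ be $\gamma$-faithful and $L$-Lipschitz. On some edge of the cube it passes from $0$ to $1$. It lies in $[1/4,3/4]$ on a subset of that edge of length at least $1/(2L)$. Lemma 4.2 gives $L\ge1/(64\gamma)$.

Next, draw $\mathbf U$ uniformly from $[0,1]^d$. For $\mathbf a\in\mathbb R^d$ put $w_i=2\sigma(-|a_i|)$ and

$$Y_i(\mathbf a)=\begin{cases}\min\{1,\ U_i/w_i\},&a_i\ge0,\\[2pt] \max\{0,\ 1-(1-U_i)/w_i\},&a_i\le0.\end{cases}$$

Both formulas give $U_i$ at $a_i=0$. Where $0<Y_i<1$, the derivative with respect to $a_i$ is $Y_i\,\sigma(a_i)$ in the first case and $(1-Y_i)\,\sigma(-a_i)$ in the second. Hence $Y_i$ is a $1$-Lipschitz function of $a_i$ for every value of $\mathbf U$.

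With probability $w_i$, the component $Y_i(\mathbf a)$ is uniform on $[0,1]$. Otherwise it equals $1$ if $a_i>0$ and $0$ if $a_i<0$. Thus $\mathbf Y(\mathbf a)$ is uniform on a random face $F(\mathbf a)$. A uniform vertex of this face has independent bits with means $\sigma(a_i)$, so $\mathbb E[\mu_{F(\mathbf a)}]=f(\mathbf a)$. Averaging Lemma 4.2 over the face gives, for every $\mathbf a$,

$$\big|\mathbb E[G(\mathbf Y(\mathbf a))]-f(\mathbf a)\big|\le6\gamma,\qquad\mathbb P\big[\tfrac14\le\Phi(\mathbf Y(\mathbf a))\le\tfrac34\big]\le32\gamma.\tag{1}$$

For $\mathbf a,\mathbf b\in\mathbb R^d$, let $u(t)=\Phi(\mathbf Y((1-t)\mathbf a+t\mathbf b))$. This function is $L\|\mathbf a-\mathbf b\|_q$-Lipschitz. Therefore

$$|G(\mathbf Y(\mathbf a))-G(\mathbf Y(\mathbf b))|\le2L\|\mathbf a-\mathbf b\|_q\int_0^1\mathbb 1\{\tfrac14\le u(t)\le\tfrac34\}\,dt.$$

Taking expectations and using (1), we obtain

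$$|f(\mathbf a)-f(\mathbf b)|\le12\gamma+64\gamma L\|\mathbf a-\mathbf b\|_q.$$

This completes the lower bound.

For the upper bound, let $\lambda=\lambda_q(\Psi,\gamma/2)$. The envelope of McShane (1934),

$$\tilde f(\mathbf a)=\inf_{\mathbf b}\big(f(\mathbf b)+\lambda\|\mathbf a-\mathbf b\|_q\big),$$

is $\lambda$-Lipschitz, non-negative, and satisfies $f-\gamma/2\le\tilde f\le f$. Put $\kappa=2\ln(2d/\gamma)$ and $p(\mathbf y)=\tilde f(\kappa(\mathbf y-\frac12\mathbf 1))$, where $\mathbf 1$ is the all-ones vector.

On a face $F$, the mean of $\sigma(\kappa(y_i-\frac12))$ is $1/2$ for a free component. For a fixed component it is within $\sigma(-\kappa/2)\le\gamma/(2d)$ of the fixed value. Since $\mu$ is multilinear and $|\partial_i\mu|\le1$, the mean of $f(\kappa(\mathbf y-\frac12\mathbf 1))$ on $F$ is within $\gamma/2$ of $\mu_F$.

So $p$ is $\gamma$-calibrated and $\kappa\lambda$-Lipschitz. Lemma 3.4 with $\eta=\gamma/9$ gives total variation error at most $2\gamma$, and hence a $\gamma$-faithful interpolation. Its Lipschitz constant is at most $18(1+\kappa\lambda)/\gamma$. □

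### 4.2. Majority, Parity and Shallow Circuits

*Proof of the lower bound in Theorem 2.2.* Let $\Psi(\mathbf z)=\mathbb 1\{\sum_iz_i>d/2\}$. If $q\le2$ or $d<16$, then $\beta\le4$ and the bound $1/(64\gamma)$ from Theorem 4.1 suffices.

Otherwise take $\mathbf a=-\mathbf b=(8/\sqrt d)\,\mathbf 1$. Since $\tanh s\ge3s/4$ on $[0,1]$,

$$\sigma(8/\sqrt d)-\tfrac12=\tfrac12\tanh(4/\sqrt d)\ge\frac{3}{2\sqrt d}.$$

Hoeffding's inequality yields $f(\mathbf a)-f(\mathbf b)\ge1-2e^{-9/2}>0.97$. We also have $\|\mathbf a-\mathbf b\|_q=16/\beta$ and $12\gamma\le3/8$. Thus $\lambda_q(\Psi,12\gamma)\ge\beta/32$, and Theorem 4.1 gives the claim. □

Majority is therefore a worst case for every $q$. For other functions, let $\Delta_i(F)$ be the mean of $\Psi$ on the vertices of $F$ with $z_i=1$ minus its mean on those with $z_i=0$. Define

$$\Lambda(\Psi)=\max_F\sum_{i\text{ free in }F}|\Delta_i(F)|.$$

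This is twice the level-one Fourier growth of the restrictions of $\Psi$. The way it controls the gradient of $f$ is familiar from Chattopadhyay et al. (2019).

Indeed, put $t_i=\sigma(a_i)$. The component $i$ is free in $F(\mathbf a)$ with probability $w_i\ge2t_i(1-t_i)$. Given that it is free, $\Delta_i(F(\mathbf a))$ has mean $\partial_i\mu(\mathbf t)$. Hence

$$\|\nabla f(\mathbf a)\|_1=\sum_it_i(1-t_i)\,|\partial_i\mu(\mathbf t)|\le\tfrac12\Lambda(\Psi).$$

For non-constant $\Psi$ and $\gamma\le1/4$, Theorem 4.1 now gives

$$L_\infty(\Psi,\gamma)\le\frac{18}{\gamma}\big(1+\Lambda(\Psi)\ln(2d/\gamma)\big).$$

Parity has $\Lambda=1$. For AND/OR circuits of size $s$ and fixed depth $k$, the average sensitivity is $O(\log^{k-1}s)$ (Boppana, 1997), and this bounds $\Lambda$ because the class is closed under restrictions. At fixed error, parity and all polynomial-size circuits of constant depth thus have faithful interpolations with polylogarithmic slope in the maximum norm. Majority requires order $\sqrt d$. These last upper bounds concern functions, and we make no claim about the size of networks that compute them.

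## 5. Conclusion

We determined, up to absolute constants, the worst-case Lipschitz constant needed to carry the explanations of a Boolean function over to the solid cube. In the Euclidean norm, the slope $d/\gamma$ of the original transfer can be replaced by $O(1/\gamma)$, with networks of polynomial size. No non-constant function permits a better order. For $q>2$ a factor $d^{1/2-1/q}$ is unavoidable in the worst case, and sharp thresholds are its cause.

Like the lemma that they improve, our results concern binary inputs and uniform noise. They bound the Lipschitz constant of the computed function, which may be much smaller than the product of the layer norms. We do not know whether the logarithm in Theorem 4.1 can be removed for $q>2$, or whether Theorem 3.1 has an unconditional deterministic version.

# Supplementary Material

## A. Proof of Lemma 3.3

Minima, maxima and $\varphi$ can be expressed with ReLU units. Values can be passed across layers as $t=\max\{0,t\}-\max\{0,-t\}$. It therefore suffices to give a polynomial-size circuit of these operations and affine maps.

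**An interpolation that is affine on edges** Write $\Psi$ with AND, OR and NOT gates, and replace them by $\min$, $\max$ and $t\mapsto1-t$. The result is an interpolation $K\colon[0,1]^d\to[0,1]$ that is $1$-Lipschitz in the maximum norm. Let $K_i^b(\mathbf z)$ be its value with $z_i$ replaced by $b$, and put

$$K_i=\max\big\{\min\{K_i^0,1-z_i\},\ \min\{K_i^1,z_i\},\ \min\{K_i^0,K_i^1\}\big\}.$$

The third term is the consensus term of hazard-free circuit design (Huffman, 1957).

If $z_i\in\{0,1\}$, then $K_i=K$. If all components other than $z_i$ are binary, checking the four values of $(K_i^0,K_i^1)$ shows that $K_i=(1-z_i)K_i^0+z_iK_i^1$. Consequently

$$g=\varphi\Big(\sum_{i=1}^dK_i-(d-1)K\Big)$$

interpolates $\Psi$ and is affine on every edge of the cube. It is $2d$-Lipschitz in the maximum norm.

**Sampling thresholds** We smooth by random splitting points, a device also used by Levine & Feizi (2021). Let $m$ be the least power of two with $m\ge\max\{12d^3,\,2d/\delta\}$, and let $N=m^6$. Let $\Theta\in[m]^d$ have independent components, each the median of three independent uniform elements of $[m]$. Then $\mathbb P[\Theta_i\le k]=h(k/m)$. In particular,

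$$\pi_k:=\mathbb P[\Theta_i=k]=\pi_{m+1-k}\le\frac{3}{2m}.$$

Put $z_i(\mathbf y,\Theta)=\varphi(my_i-\Theta_i+1)$. Draw independent copies $\Theta^1,\dots,\Theta^N$ and define

$$\hat p(\mathbf y)=\frac1N\sum_{n=1}^Ng\big(\mathbf z(\mathbf y,\Theta^n)\big).$$

This is a network of polynomial size with values in $[0,1]$. It interpolates $\Psi$, because $z_i=y_i$ whenever $y_i\in\{0,1\}$.

**Calibration** Fix a face $F$ and draw $\mathbf y$ uniformly from it, independently of $\Theta$. The components of $\mathbf z$ are independent. Each free component is non-binary with probability $1/m$, and its distribution is symmetric about $1/2$. Conditional on being binary, $\mathbf z$ is thus a uniform vertex of $F$.

It follows that $\mathbb E_F[\hat p]$ is an average of $N$ independent variables in $[0,1]$ whose common mean is within $d/m$ of $\mu_F$. By Hoeffding's inequality,

$$|\mathbb E_F[\hat p]-\mu_F|\le(d+1)/m\le\delta\tag{2}$$

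except with probability at most $2e^{-2N/m^2}\le2e^{-2m^2}$.

**The Lipschitz constant on a cell** Fix $\mathbf k\in[m]^d$. Consider the cell $Q=\prod_i[(k_i-1)/m,\,k_i/m]$, and let $\mathbf v$ be its lower corner. Call $i$ *active* for a sample $\Theta$ if $\Theta_i=k_i$. On $Q$, an active component $z_i$ is affine with slope $m$. An inactive component is the constant bit $B_i=\mathbb 1\{\Theta_i<k_i\}$.

There are three kinds of samples.

- If no index is active, then $g(\mathbf z)$ is constant on $Q$.
- If $i$ is the only active index, then $g(\mathbf z)$ is affine on $Q$ with gradient $\mathbf V=m\,(\Psi(\mathbf B^{i\to1})-\Psi(\mathbf B^{i\to0}))\,\mathbf e_i$. Here $\mathbf B^{i\to b}$ is $\mathbf B$ with its $i$-th bit set to $b$.
- If at least two indices are active, we call the sample *exceptional*. Then $g(\mathbf z)$ is $2dm$-Lipschitz in the maximum norm, and hence in the Euclidean norm.

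We set $\mathbf V=0$ in the first and third cases.

The bits $B_j$ are independent with means $h(v_j)$. For the function $p$ of Lemma 3.2, we therefore have

$$\begin{aligned}
\partial_ip(\mathbf v)&=h'(v_i)\,\mathbb E\big[\Psi(\mathbf B^{i\to1})-\Psi(\mathbf B^{i\to0})\big],\\
\mathbb E[V_i]&=m\pi_{k_i}\,\mathbb E\big[(\Psi(\mathbf B^{i\to1})-\Psi(\mathbf B^{i\to0}))\,\mathbb 1\{\text{no }j\neq i\text{ is active}\}\big].
\end{aligned}$$

Since $|h''|\le6$, we have $|m\pi_{k_i}-h'(v_i)|\le6/m$. Also $m\pi_{k_i}\le3/2$, and the indicator vanishes with probability at most $3d/(2m)$. Hence $|\mathbb E[V_i]-\partial_ip(\mathbf v)|\le9d/m$. Lemma 3.2 gives

$$\|\mathbb E[\mathbf V]\|_2\le\sqrt3+9d^{3/2}/m\le\sqrt3+\tfrac34.$$

Let $\bar{\mathbf V}$ be the average of $\mathbf V$ over the $N$ samples. Each $V_i$ lies in $[-m,m]$. By Hoeffding's inequality, for each $i$,

$$|\bar V_i-\mathbb E[V_i]|\le\frac1{4\sqrt d}\tag{3}$$

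except with probability at most $2e^{-N/(32dm^2)}\le2e^{-2m^2}$.

A sample is exceptional with probability at most $\binom d2(\frac3{2m})^2\le2d^2/m^2$. Therefore

$$\text{the fraction of exceptional samples is at most }3d^2/m^2,\tag{4}$$

except with probability at most $e^{-2N/m^4}=e^{-2m^2}$.

If (3) holds for all $i$ and (4) holds, the Euclidean Lipschitz constant of $\hat p$ on $Q$ is at most

$$\|\bar{\mathbf V}\|_2+\frac{3d^2}{m^2}\cdot2dm\ \le\ \sqrt3+\tfrac34+\tfrac14+\tfrac12\ <\ 4.$$

**All cells and faces** There are $m^d$ cells and $3^d\le m^d$ faces. The probability that any instance of (2), (3) or (4) fails is at most

$$2(d+2)\,m^d\,e^{-2m^2}\le m^{d+1}e^{-2m^2}\le e^{-m^2}<0.01.$$

Outside this event, $\hat p$ is $\delta$-calibrated and $4$-Lipschitz on every closed cell. Splitting any line segment at the cell boundaries shows that it is $4$-Lipschitz on the whole cube. □

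## B. Proof of Lemma 4.2

Put $W=\min\{\Phi,1-\Phi\}$. Since $W^2\ge1/16$ whenever $\Phi\in[1/4,3/4]$, the second claim follows once we show $\mathbb E_F[W^2]\le2\gamma$.

Suppose first that $\Psi$ takes both values on the vertices of $F$. Faithfulness at one vertex of each kind gives

$$\big|\mathbb E_F[\Phi^2]-\mu_F\big|\le2\gamma,\qquad\big|\mathbb E_F[(1-\Phi)^2]-(1-\mu_F)\big|\le2\gamma.$$

Adding and subtracting the two expressions yields

$$\mathbb E_F[\Phi(1-\Phi)]\le2\gamma,\qquad|\mathbb E_F[\Phi]-\mu_F|\le2\gamma.$$

Pointwise we have $W^2\le\Phi(1-\Phi)$ and $|G-\Phi|\le W\le2\Phi(1-\Phi)$. Thus $\mathbb E_F[W^2]\le2\gamma$ and $|\mathbb E_F[G]-\mu_F|\le6\gamma$.

Now suppose that $\Psi$ vanishes on all vertices of $F$. Faithfulness gives $\mathbb E_F[\Phi^2]\le2\gamma$. We have $W^2\le\Phi^2$. We also have $0\le G\le2\Phi^2$, because $2t-\frac12\le2t^2$ for all $t$. Hence $\mathbb E_F[W^2]\le2\gamma$ and $0\le\mathbb E_F[G]\le4\gamma$.

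The case in which $\Psi$ equals $1$ on all vertices of $F$ follows by replacing $\Psi$, $\Phi$ and $G$ with $1-\Psi$, $1-\Phi$ and $1-G$. □
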